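# Label Noise: It Pays to Ask Again

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a smooth margin condition on the relative signal strength, Zhu, Zhang, Gangrade and Scott (2024) showed that noise-ignorant empirical risk minimization approaches its irreducible error at rate $n^{-\alpha/(2\alpha+2)}$. We ask whether the same $n$ noisy labels are better spent on fewer instances, each labeled many times. For every $\alpha$ they are, by a polynomial factor. We determine the minimax rate up to constants, apart from boundary values of $\alpha$, for single labels, equal replication, unequal replication and active learning. A replication schedule fixed before seeing any data attains the exponent of active learning. For $\alpha>2$ it restores the clean-label rate $n^{-1/2}$. Ignoring the noise is then no longer optimal: pooling the labels or reducing them to majority votes forfeits the whole gain.

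## 1 Introduction

A learner who buys noisy labels must decide how to spread them. It can label $n$ instances once, or fewer instances repeatedly. Existing theory mostly favors the first choice, because a new instance brings a new location along with its label.

Zhu et al. (2024) measure instance-dependent label noise by its *relative signal strength* (RSS). Suppose the RSS is below $\kappa$ with probability at most $\epsilon+C_\alpha\kappa^\alpha$. They prove that Noise Ignorant Empirical Risk Minimization (NI-ERM) then has excess risk $\epsilon+\widetilde O(n^{-\alpha/(2\alpha+2)})$. Their learner sees one label per instance.

We show that this rate is optimal for single labels and is beaten by relabeling. A nearly uninformative noisy label can have two causes. The instance may be ambiguous, in which case the prediction hardly matters. Or its class may be clear and its RSS low, in which case the prediction matters a great deal. With single labels, fluctuations from instances of the first kind drown the weak signal from those of the second. Repeated labels let the learner set the fluctuations aside.

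Our learner uses the labels of an instance only to *veto* classes that lose the vote decisively. Run on a suitable schedule, it replaces the worst-case factor $1/\kappa$ in the bound of Zhu et al. by the root mean square of the inverse RSS. One such schedule is nearly minimax for every distribution of the RSS, even among active learners.

## 2 Literature review

Excess risk under instance-dependent noise, with one label per instance, is studied by Cannings et al. (2020), Im and Grigas (2023) and Zhu et al. (2024). The last paper gives no lower bound under its smooth margin condition. Its exponent also follows from the transfer exponents of Hanneke and Kpotufe (2019), whose lower bounds concern larger families of problems.

Sheng et al. (2008) found empirically that repeated labeling can help. The bounds of Khetan et al. (2018) favor single labels when annotators are good enough. Dorner and Hardt (2024) show that single labels beat majority votes for comparing two classifiers. Cheng et al. (2022) and Wei et al. (2023) compare aggregated labels with separate ones, and Cheng and Duchi (2025) show that aggregation can repair inconsistent surrogate losses. We know of no earlier result in which non-adaptive replication improves the minimax exponent of classification over a class of finite dimension.

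The closest work is in active learning. Kääriäinen (2006) denoises labels by repeated queries. Hanneke and Yang (2015) combine repeated queries with decreasing quotas and discard instances that remain undecided, and our vetoes follow that idea. Their learners are adaptive and are evaluated on the distribution that generates the labels. Our main gains need no adaptivity, and arise because the risk is evaluated on the clean distribution.

Several proof ideas are borrowed. The hard problems are sparse mixtures, and using many thresholds at once follows higher criticism (Donoho and Jin, 2004). Their adaptive counterparts appear in Haupt et al. (2011) and Jamieson et al. (2016). Spending equal effort at every scale is Levin's work investment strategy (see Goldreich, 2017). We remove logarithms with voting arguments of Aden-Ali et al. (2024) and Simon (2015).

## 3 Problem statement

*Notation.* Labels lie in $\{1,\dots,K\}$. A label noise problem is a triple $(P_X,\eta,\widetilde\eta)$ of a marginal, a clean posterior and a noisy posterior. The clean and noisy *regrets* of predicting $k$ at $x$ are
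$$\Delta(x,k)=\max_i[\eta(x)]_i-[\eta(x)]_k,\qquad \widetilde\Delta(x,k)=\max_i[\widetilde\eta(x)]_i-[\widetilde\eta(x)]_k .$$
The clean excess risk of a learner is $\mathcal E(\hat f)=\mathbb E\,\Delta(X,\hat f(X))$, averaged over the data and an independent test point $X$.

**Relative signal strength.** The RSS of Zhu et al. is $\mathcal M(x)=\min_k\widetilde\Delta(x,k)/\Delta(x,k)$, where a zero denominator gives $+\infty$. Hence
$$\Delta(x,k)\le\widetilde\Delta(x,k)/\mathcal M(x)\quad\text{whenever }\mathcal M(x)>0. \tag{1}$$
Write $\mathcal A_\kappa=\{\mathcal M>\kappa\}$. Their class $\Pi'(\epsilon,\alpha,C_\alpha)$ consists of the problems with $P_X(\mathcal M\le\kappa)\le\epsilon+C_\alpha\kappa^\alpha$ for all $\kappa>0$. Like them, we fix a hypothesis class $\mathcal F$ and consider only problems having a noisy Bayes classifier $\tilde f^*\in\mathcal F$. The usual measurability conditions are assumed.

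**Labeling protocols.** Each request at $x$ returns an independent draw from $\widetilde\eta(x)$. This models independent annotators who see only $x$. With a budget of $n$ labels, we compare four protocols of increasing power.

- *Single:* $n$ i.i.d. instances receive one label each.
- *Balanced:* $N$ i.i.d. instances receive $r$ labels each, with $Nr\le n$.
- *Fixed:* the $i$-th i.i.d. instance receives $r_i$ labels, with $\sum_i r_i\le n$.
- *Active:* the learner knows $P_X$ and sequentially requests labels at points of its choice, making at most $n$ requests in expectation.

In the middle two protocols, the learner chooses the numbers of labels, called the *design*, before seeing any instance.

Throughout, $V\ge1$ is a dimension, $v=V/n$ and $L=\log(1/v)$. Positive constants $c,C$ depend only on $K,\alpha,C_\alpha$, and we assume $n\ge CV$.

## 4 Vetoes

An informal example shows where the gain comes from.

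**Example 1.** Let $\mathcal F$ consist of two constant binary classifiers. A hidden fraction $p$ of the instances belong with certainty to the same class, and their noisy labels favor it by a gap $t$. All other instances have $\eta=\widetilde\eta=(1/2,1/2)$.

Single labels have overall bias $pt$, so about $1/(p^2t^2)$ are needed. Alternatively, label about $1/p$ instances $\log(1/p)/t^2$ times each and wait for one decisive vote. This costs only $\log(1/p)/(pt^2)$. The saving requires discarding the indecisive votes, since their majority labels are fair coins.

We now turn this into a learning rule. A *group* is a set of $m$ i.i.d. instances with $r$ labels each. Let $\widehat\eta_i$ be the vector of label frequencies at instance $X_i$, and put $\widehat\Delta_i(k)=\max_l[\widehat\eta_i]_l-[\widehat\eta_i]_k$.

**Definition 1 (Veto rule).** A *test* on a group has a level $\beta\in(0,1/4]$, a weight $w\in(0,1]$ and a threshold $s>0$ satisfying
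$$2Ke^{-rs^2/2}\le\beta. \tag{2}$$
It *vetoes* class $k$ at $X_i$ if $\widehat\Delta_i(k)\ge s$. Given finitely many tests, which may share groups, minimize over $f\in\mathcal F$
$$\sum_j w_j\,\#\{i:\text{test }j\text{ vetoes }f(X_i)\text{ at }X_i\}.$$
When there is only one group, we may add the *pooled term*: $\sqrt{V/(mr)}$ times the number of labels that $f$ gets wrong. Carry out this minimization on $K+1$ independent data sets. At each $x$, predict a class chosen by at least two of the minimizers.

A bound on the noisy excess risk controls only the mean of the noisy regret. The veto rule controls its tail, as we prove in Appendix A.2.

**Lemma 1 (Tail of the Regret).** *Let $\mathcal F$ have Natarajan dimension $V$. Suppose test $j$ uses $m_j$ instances and $\sum_jw_j\sqrt{\beta_jm_j/V}\le5$. Then the noisy regret $D=\widetilde\Delta(X,\hat f(X))$ of the veto rule satisfies*
$$\mathbb P(D\ge2s_j)\le\frac{CV}{w_jm_j}\quad\text{for every }j.$$
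*With the pooled term, also $\mathbb E\min(D,r^{-1/2})\le C\sqrt{V/(mr)}$. Here $C$ depends only on $K$.*

## 5 Upper and lower bounds

Define the rate $\varrho$ of each protocol by the following table.

| Protocol | $\alpha<1$ | $1<\alpha<2$ | $\alpha>2$ |
|---|---|---|---|
| Single | $v^{\alpha/(2\alpha+2)}$ | $v^{\alpha/(2\alpha+2)}$ | $v^{\alpha/(2\alpha+2)}$ |
| Balanced | $(vL)^{\alpha/(\alpha+2)}$ | $v^{\alpha/(2\alpha+1)}$ | $v^{\alpha/(2\alpha+1)}$ |
| Fixed | $(vL)^{\alpha/(\alpha+2)}$ | $(vL)^{\alpha/(\alpha+2)}$ | $v^{1/2}$ |
| Active | $v^{\alpha/(\alpha+2)}$ | $v^{\alpha/(\alpha+2)}$ | $v^{1/2}$ |

When neighboring entries in a row are the same, they also apply at the value of $\alpha$ between them. In the three other boundary cases the two exponents coincide, and the theorems hold up to powers of $L$.

### 5.1 Minimax lower bound

Say that $\mathcal F$ *shatters $V$ cells* if there are $V$ disjoint infinite sets such that every assignment of classes $1$ and $2$ to these sets is realized in $\mathcal F$. Affine classifiers on $\mathbb R^d$ shatter $d+1$ small balls and have Natarajan dimension at most $K(d+1)$. Both theorems below therefore apply to them with $V$ of order $d$.

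**Theorem 1 (Minimax Lower Bound).** *Let $\epsilon\le1/2$ and let $\mathcal F$ shatter $V$ cells. In each protocol, every choice of design and learner satisfies*
$$\sup_{\Pi'(\epsilon,\alpha,C_\alpha)}\mathcal E(\hat f)\ \ge\ \frac{K-1}{K}\,\epsilon+c\,\varrho .$$

The proof, in Appendix A.1, places a copy of Example 1 in each cell. The first row shows that the exponent in Theorem 3 of Zhu et al. cannot be improved with single labels.

### 5.2 Upper bound

**Theorem 2 (Excess Risk Upper Bound).** *Let $\mathcal F$ have Natarajan dimension $V$. In each protocol, some choice of design and learner satisfies*
$$\sup_{\Pi'(\epsilon,\alpha,C_\alpha)}\mathcal E(\hat f)\ \le\ \epsilon+C\varrho .$$

Appendix A.3 gives the designs. For $\epsilon=0$, the two theorems match up to constants, including the logarithms and the dependence on $V$. For $\epsilon>0$, the irreducible terms are those of Zhu et al.

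Replication improves the exponent for every $\alpha$. At $\alpha=1$ it rises from $1/4$ to $1/3$. For $\alpha>1$ the replication should be unequal. At $\alpha=3$, for example, the first three protocols give exponents $3/8$, $3/7$ and $1/2$. Rare, strong signals call for many instances, while common, faint signals call for many labels per instance. An unequal design serves both.

Adaptivity adds little. It removes exactly one logarithmic factor from the label cost when $\alpha<2$, and saves only a constant when $\alpha>2$.

### 5.3 One design for every distribution of the relative signal strength

The designs of Theorem 2 depend on $\alpha$. The following *harmonic design* does not. Let $J$ be the largest integer with $(K+1)J2^JV\le n$. For $j=1,\dots,J$, each of the $K+1$ data sets has a group of $2^jV$ instances with
$$r_j=\Big\lfloor\frac{n}{(K+1)J2^jV}\Big\rfloor$$
labels each. This group carries one test, of weight $1$ and level $4^{-j}$, with equality in (2).

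**Theorem 3 (Oracle Inequality and Universal Optimality).** *Let $\mathcal F$ have Natarajan dimension $V$, and let $\hat f$ be the veto rule on the harmonic design. The constants below depend only on $K$.*

*(a) For every problem, $\mathbb E\,\widetilde\Delta(X,\hat f(X))^2\le CvL^3$. Consequently*
$$\mathcal E(\hat f)\le\inf_{\kappa>0}\Big\{P_X(\mathcal X\setminus\mathcal A_\kappa)+C\sqrt{\mathbb E\big[\mathcal M^{-2}\mathbb 1_{\mathcal A_\kappa}\big]\,vL^3}\Big\}.$$

*(b) Let $F$ be any distribution function on $[0,1]$, with quantile function $Q_F$. Let $\Pi_F$ be the set of problems with $P_X(\mathcal M\le\kappa)\le F(\kappa)$ for all $\kappa$, and put*
$$\omega=\sup_{0<p\le1}\min\Big\{p,\ \frac{\sqrt{vp}}{Q_F(p)}\Big\}.$$
*Then $\sup_{\Pi_F}\mathcal E(\hat f)\le C\omega L^2$. If $\mathcal F$ shatters $V$ cells, every active learner has worst-case excess risk at least $c\,\omega$ on $\Pi_F$.*

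Bounding $\mathcal M^{-2}$ by $\kappa^{-2}$ in (a) recovers the NI-ERM guarantee of Zhu et al., up to logarithms. Keeping the expectation charges a region of weak signal according to its mass. The proof is in Appendix A.4.

## 6 Conditions that cancel the gain

There are two standard ways to stay ignorant of the noise when labels are repeated. One can replace the labels of each instance by their plurality vote, or treat every label as a separate example. Both lose the gain, as does light replication. Let $\mathcal F_0$ be the class of functions that are constant on each of $V$ cells, with value $1$ or $2$, and equal to $1$ elsewhere.

**Theorem 4 (Ignorance Forfeits the Gain).** *Let $\mathcal F$ shatter $V$ cells and take any fixed design. The worst-case excess risk over $\Pi'(0,\alpha,C_\alpha)$ is at least $c\,v^{\alpha/(2\alpha+2)}$ in each of these cases:*

1. *The learner sees only the instances and their plurality labels, with ties broken uniformly.*
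2. *$\mathcal F=\mathcal F_0$ and the learner is NI-ERM on the pooled labels.*
3. *No instance receives more than $v^{-1/(\alpha+1)}$ labels.*

The gain also relies on ambiguous instances. Suppose the clean labels are binary and deterministic, and $\epsilon=0$. Then the relative margin condition is Tsybakov's condition on $\widetilde\eta$, and single labels already give the exponent $\alpha/(\alpha+2)$ (Massart and Nédélec, 2006). Exact ties are not needed, however.

**Proposition 1.** *Let $K=2$, $C_\alpha\ge1$ and $\mathcal F=\mathcal F_0$, with some point lying outside the cells. Fix $\zeta>0$ and put $\rho=\zeta^{-1}/(1+\alpha^{-1}+\zeta^{-1})$. Restrict $\Pi'(0,\alpha,C_\alpha)$ to problems with $P_X(|[\eta]_1-[\eta]_2|\le z)\le z^\zeta$ for all $z>0$. If $\delta\in(0,1)$ and $n\le V\delta^{-1-2/\alpha-\rho}/64$, every single-label learner has worst-case excess risk at least $\delta/4$.*

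For $\alpha<2$, a fixed design reaches this accuracy with $O(V\delta^{-1-2/\alpha}\log(1/\delta))$ labels. In this range the polynomial gain thus survives every finite margin exponent of the clean problem.

## 7 Practical implication

The size of a vote's lead carries information that its winner does not, so data sets should retain vote counts. If relabeling is affordable, the theory favors annotating a few instances very heavily and progressively more instances more lightly. Three labels per image, as in CIFAR-10N (Wei et al., 2022), can change only the constants in the worst case. These are minimax conclusions, and we have not tested them experimentally.

## 8 Conclusions

Under a smooth relative signal margin, the minimax rate depends on how labels are spread over instances. A non-adaptive design attains the best possible exponent, provided the learner attends to disagreement among the labels. Our analysis requires labels that are independent given the instance, and it leaves the logarithms open in three boundary cases. Like NI-ERM, the veto rule involves a combinatorial minimization, and we make no claim of computational efficiency.

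## Appendix A: Proofs

### A.1 Proof of lower bounds: Theorems 1 and 4, and Proposition 1

**Construction.** Fix $p,t,g\in(0,1]$ and a large integer $T$. Choose $T$ points in each cell and one further point $x_0$. Give $x_0$ mass $\epsilon$ and spread the remaining mass uniformly over the $VT$ points.

Independently for each cell $\ell$, draw a uniform class $b_\ell\in\{1,2\}$ and a uniform subset $S_\ell$ of $\lfloor pT\rfloor$ of its chosen points. Let $\mathbf u$ be the uniform vector and $e_k$ the one-hot vector of class $k$.

- On $S_\ell$, set $\eta=ge_{b_\ell}+(1-g)\mathbf u$. The noisy label is $b_\ell$ with probability $(1+t)/2$, and otherwise the other class in $\{1,2\}$.
- On the other chosen points, set $\eta=\mathbf u$ and let the noisy label be uniform on $\{1,2\}$.
- At $x_0$, set $\widetilde\eta=\mathbf u$ and $\eta=e_y$ for an independent uniform class $y$.

Off the support, let both posteriors be $\mathbf u$. Then $\mathcal F$ contains a noisy Bayes classifier. The RSS is $0$ at $x_0$, equals $t/g$ on a set of mass at most $p$, and is infinite elsewhere. So the problem lies in $\Pi'(\epsilon,\alpha,C_\alpha)$ if
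$$g=\min\{1,\ t(C_\alpha/p)^{1/\alpha}\}. \tag{3}$$

**Lemma 2.** *Let $\epsilon\le1/2$. The supremum of $\mathcal E(\hat f)$ over these problems, with $T$ varying, is at least $\frac{K-1}K\epsilon+pg/8$ in each of these cases:*

*(i) The design is fixed and $\mathcal I:=\sum_i\min\{p,\ p^2(e^{r_it^2}-1)\}\le V/32$.*

*(ii) The design is fixed, only plurality labels are seen, and $np^2t^2\le V/32$.*

*(iii) The learner is active, $t\le1/2$ and $npt^2\le V/256$.*

*Proof.* We average over the random problem. As in Zhu et al., the data are independent of $y$, so $x_0$ contributes $\frac{K-1}K\epsilon$. It remains to show that the learner errs with probability at least $1/4-o(1)$, as $T\to\infty$, on a test point in $\bigcup_\ell S_\ell$.

(i) The training and test points other than $x_0$ are distinct with probability tending to one. Given their positions, their indicators of membership in $\bigcup_\ell S_\ell$ converge in total variation to independent Bernoulli($p$) variables. We may therefore work in this limiting model, where the test point's indicator is independent of the data.

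Let $\nu_0$ be the law of $r$ fair labels, and $\nu_b$ the law of $r$ labels with gap $t$ towards $b$. An instance in cell $\ell$ has label law $\mu_{b_\ell}=(1-p)\nu_0+p\nu_{b_\ell}$. Write $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. Since $H^2\le\min(2\,\mathrm{TV},\chi^2)$,
$$H^2(\mu_1,\mu_2)\le4H^2(\mu_1,\nu_0)\le4\min\{2p,\ p^2((1+t^2)^r-1)\}.$$
Each instance falls in cell $\ell$ with probability at most $1/V$. Moreover $H^2$ is subadditive over products, and $\mathrm{TV}\le H$. Changing $b_\ell$ therefore moves the law of the data by at most $\sqrt{8\mathcal I/V}\le1/2$ in total variation. Any guess of $b_\ell$ fails with probability at least $1/4$.

(ii) Under $\nu_b$, the plurality label has gap at most
$$\mathrm{TV}(\nu_1,\nu_2)\le\sqrt{1-(1-t^2)^r}\le t\sqrt r.$$
Under $\mu_b$, its $\chi^2$ divergence from a fair label is thus at most $p^2rt^2$. The argument of (i) applies with $np^2t^2$ in place of $\mathcal I$.

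(iii) Let $n_\ell$ be the number of requests in cell $\ell$, and let $Z_\ell$ be the fraction of $S_\ell$ that is misclassified. Fix $\ell$ and abort the learner if it tries to exceed $q=8n/V$ requests in this cell. Put $Z'_\ell=1$ if it is aborted or never halts, and $Z'_\ell=Z_\ell$ otherwise.

Compare with the experiment in which the labels on $S_\ell$ are also fair. There the transcript is independent of $(S_\ell,b_\ell)$, so $Z'_\ell$ has mean at least $1/2$. By the chain rule, each request in $S_\ell$ adds $-\frac12\log(1-t^2)\le t^2$ to $\mathrm{KL}(\text{fair}\,\|\,\text{true})$. Averaged over $S_\ell$, this divergence is at most $qpt^2$. By Pinsker's and Jensen's inequalities, in the true experiment
$$\mathbb EZ_\ell\ge\tfrac12-\sqrt{qpt^2/2}-\mathbb P(n_\ell>q)\ge\tfrac38-\mathbb En_\ell/q .$$
Since $\sum_\ell\mathbb En_\ell\le n$, the average over $\ell$ is at least $1/4$. ∎

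**Proof of Theorem 1.** Define $g$ by (3). First take $t=p^{1/\alpha}$, so that $g\ge c$.

- For single labels, (ii) permits $p=c\,v^{\alpha/(2\alpha+2)}$.
- For active learners, (iii) permits $p=c\,v^{\alpha/(\alpha+2)}$.
- For fixed designs, including balanced ones, convexity gives $\min\{p,p^2(e^z-1)\}\le pz/\log(1+1/p)$ for $z\ge0$. Hence $\mathcal I\le npt^2/\log(1+1/p)$, and (i) permits $p=c(vL)^{\alpha/(\alpha+2)}$.

Next, taking $p=1$ and $t=\sqrt v/16$ in (iii) gives $c\sqrt v$ for every protocol.

Finally, consider a balanced design. Put $\delta=v^{\alpha/(2\alpha+1)}$, so that $n=V\delta^{-2-1/\alpha}$.

- If $r\ge\delta^{-1-1/\alpha}$, then $N\le V/\delta$. Take $p=\delta/32$ and $t=1$. Then $\mathcal I\le Np\le V/32$ and $g\ge c$.
- Otherwise take $p=\sqrt\delta$ and $t=\delta^{(1+1/\alpha)/2}/8$. Then $rt^2\le1$, so $\mathcal I\le2np^2t^2=V/32$. Also $g\ge c\sqrt\delta$.

In both cases $pg\ge c\delta$. ∎

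**Proof of Theorem 4.** Take $t=p^{1/\alpha}$ with $pt=\sqrt v/64$, and define $g$ by (3). Then $pg\ge c\,v^{\alpha/(2\alpha+2)}$. Case 1 follows from (ii). In case 3 we have $r_it^2\le1$, so $\mathcal I\le2np^2t^2$ and (i) applies.

For case 2, work in the limiting model and condition on the number $n_\ell$ of labels in cell $\ell$. Generate the labels as fair coins. Then, at instances in $S_\ell$, overwrite each label by $b_\ell$ with probability $t$. The lead of $b_\ell$ in the pooled vote is $G+G'$, where $G$ is a sum of $n_\ell$ independent signs and $G'\ge0$ has mean $n_\ell pt$.

For $n_\ell\ge1$, the Paley–Zygmund and Markov inequalities give
$$\mathbb P(G\le-\sqrt{n_\ell}/2)\ge3/32,\qquad \mathbb P(G'\ge\sqrt{n_\ell}/2)\le2pt\sqrt{n_\ell}.$$
For $n_\ell=0$, the error probability is $1/2$. Since $\mathbb E\sqrt{n_\ell}\le v^{-1/2}$, NI-ERM mislabels the cell with probability at least $1/16$. ∎

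**Proof of Proposition 1.** Give the cells total mass $q=\delta^{1-\rho}$. Put the rest on an outside point whose clean and noisy labels are both $1$. Take $p=\delta/q$, $g=1$ and $t=\delta^{1/\alpha}$. On the chosen points outside $S_\ell$, tilt both posteriors towards $b_\ell$, with clean gap $q^{1/\zeta}$ and noisy gap $q^{1/\alpha+1/\zeta}=\delta^{1+1/\alpha}/q$.

The RSS takes the values $\delta^{1/\alpha}$, $q^{1/\alpha}$ and $1$, with cumulative masses at most $\delta$, $q$ and $1$. The clean gap is $q^{1/\zeta}$ on mass at most $q$, and $1$ elsewhere. Both margin conditions therefore hold.

In the limiting model, a label in cell $\ell$ has gap at most $2\delta^{1+1/\alpha}/q$. As in (i), changing $b_\ell$ gives $\mathrm{TV}^2\le16n\delta^{2+2/\alpha}/(qV)\le1/4$. The sets $S_\ell$ then contribute at least $qp/4=\delta/4$. ∎

### A.2 Proof of Lemma 1

For each $k$, the sets $\{f=k\}$ with $f\in\mathcal F$ have VC dimension at most the graph dimension of $\mathcal F$, which is $O(V\log K)$ (Ben-David et al., 1995). We use two facts about a class $\mathcal S$ of VC dimension at most $d\ge1$ and i.i.d. observations $Z_1,\dots,Z_m$.

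First, for any square-integrable function $h$,
$$\mathbb E\sup_{S\in\mathcal S}\Big|\sum_i\big(h(Z_i)\mathbb 1_S(Z_i)-\mathbb E[h\mathbb 1_S]\big)\Big|\le C\sqrt{d\,m\,\mathbb Eh^2}. \tag{4}$$
This is the uniform entropy bound with envelope $|h|$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

Second, if all $S\in\mathcal S$ lie in one event of probability at most $q$, then
$$\mathbb E\sup_{S\in\mathcal S}\Big(m\,\mathbb P(S)-2\sum_i\mathbb 1_S(Z_i)\Big)\le\tfrac92\,d\log(e+emq/d). \tag{5}$$
To prove (5), introduce a ghost sample and use the identity $a'-2a=\frac32(a'-a)-\frac12(a'+a)$. Offset symmetrization, as in Liang et al. (2015), bounds the left side by $\mathbb E\sup_S\sum_i(3\sigma_i-1)\mathbb 1_S(Z_i)$, with independent signs $\sigma_i$. Because $\mathbb Ee^{(2/9)(3\sigma_i-1)}\le1$, this is at most $9/2$ times the expected logarithm of the number of traces of $\mathcal S$ on the sample. If $M$ observations lie in the enclosing event, Sauer's lemma bounds that number by $(e+eM/d)^d$. Jensen's inequality gives (5).

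For later use we prove a slightly stronger form of Lemma 1. Each instance may take part in test $j$ only with probability $\theta_j(X_i)$, independently of its labels given $X_i$. Otherwise it vetoes nothing. We show that
$$\mathbb P\big(D\ge2s_j,\ \theta_j(X)\ge\tfrac12\big)\le\frac{CV}{w_jm_j}. \tag{6}$$

*Step 1: one test.* Drop the index $j$ and write $k^*=\tilde f^*(x)$. Let $I(k)$ indicate that $k$ is vetoed, and put $\pi(x,k)=\mathbb E[I(k)\mid X=x]$. Hoeffding's inequality gives
$$\mathbb P\Big(\max_k|\widehat\Delta(k)-\widetilde\Delta(x,k)|\ge s\ \Big|\ X=x\Big)\le2Ke^{-rs^2/2}. \tag{7}$$
Thus $\pi(x,k^*)\le\beta\theta(x)$, while $\pi(x,k)\ge\frac34\theta(x)$ whenever $\widetilde\Delta(x,k)\ge2s$.

Moreover, $\pi(x,k)\ge\pi(x,k^*)$ for every $k$. Indeed, if $k^*$ is vetoed and $k$ is not, then $k$ has more votes. Swapping their two counts reverses the vetoes. This map is injective, and it does not decrease the multinomial probability because $[\widetilde\eta(x)]_{k^*}\ge[\widetilde\eta(x)]_k$.

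Put $\lambda(x,k)=\pi(x,k^*)/\pi(x,k)$, with $0/0=0$ here. Then $\lambda\le1$ always, and $\lambda\le1/3$ when $\widetilde\Delta(x,k)\ge2s$. The variable $h_k=\lambda(X,k)I(k)-I(k^*)$ satisfies $\mathbb E[h_k\mid X]=0$ and $\mathbb Eh_k^2\le2\beta$. Also
$$I(k)-I(k^*)\ \ge\ h_k+\tfrac23\,I(k)\,\mathbb 1\{\widetilde\Delta(X,k)\ge2s\}.$$

Let $A_j(f)$ count the instances at which test $j$ vetoes $f(X_i)$ and $\widetilde\Delta(X_i,f(X_i))\ge2s_j$. Apply (4) to $h_k$ and the sets $\{f=k\}$, for each $k$. For all $f$ simultaneously, test $j$ contributes at least
$$w_j\big(\tfrac23A_j(f)-W_j\big)$$
to the objective at $f$ minus the objective at $\tilde f^*$, where $\mathbb EW_j\le C\sqrt{\beta_jm_jV}$.

*Step 2: the pooled term.* At one instance, predicting $k$ in place of $k^*$ adds $r([\widehat\eta]_{k^*}-[\widehat\eta]_k)$ mistakes. This is at least
$$h'_k=r\big([\widehat\eta]_{k^*}-[\widehat\eta]_k\big)-r\big(\widetilde\Delta(X,k)-r^{-1/2}\big)_+ .$$
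Given $X$, the variable $h'_k$ has mean $r\min(\widetilde\Delta(X,k),r^{-1/2})$ and variance at most $r$. So its second moment is at most $2r$.

Put $\psi(f)=\mathbb E_X\min(\widetilde\Delta(X,f(X)),r^{-1/2})$. By (4), the pooled term contributes at least $\sqrt{Vmr}\,\psi(f)-W_0$, where $\mathbb EW_0\le CV$.

At a minimizer $f_\circ$, the contributions sum to at most zero. The assumption on the weights gives $\sum_jw_j\mathbb EW_j\le CV$. Hence
$$\mathbb EA_j(f_\circ)\le CV/w_j,\qquad \mathbb E\psi(f_\circ)\le C\sqrt{V/(mr)}, \tag{8}$$
the second bound holding when the pooled term is present. The final prediction always agrees with one of the $K+1$ minimizers, so the second claim of the lemma follows.

*Step 3: the vote.* We adapt the argument of Aden-Ali et al. (2024). Fix a test and a class $k$, and define
$$B=\{x:\widetilde\Delta(x,k)\ge2s,\ \theta(x)\ge\tfrac12\},\qquad \phi(x)=\mathbb P(f_\circ(x)=k).$$
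For $y\in(0,1]$, let $B_y=B\cap\{\phi\ge y\}$ and $z=mP_X(B_y)/V$. The set $B_y$ is not random.

The event $\{X\in B_y,\ f(X)=k,\ I(k)=1\}$ has probability at least $\frac38P_X(B_y\cap\{f=k\})$, and it occurs at most $A(f)$ times in the group. By (5), (8) and $w\le1$,
$$yz\le\frac mV\,\mathbb EP_X\big(B_y\cap\{f_\circ=k\}\big)\le C\big(w^{-1}+\log(e+z)\big)\le C\big(w^{-1}+z^{1/3}\big).$$
It follows that $z\le C/(wy)+Cy^{-3/2}$. Therefore
$$\int_B\phi^2\,dP_X=\int_0^12y\,P_X(B_y)\,dy\le\frac{CV}{wm}.$$
The veto rule predicts $k$ at $x$ with probability at most $\binom{K+1}2\phi(x)^2$. Summing over $k$ proves (6). ∎

### A.3 Proof of upper bound: Theorem 2

For single labels, (4) shows that NI-ERM has noisy excess risk at most $C\sqrt v$. By (1), $\mathcal E\le\epsilon+C_\alpha\kappa^\alpha+C\sqrt v/\kappa$, and we optimize over $\kappa$. This is the argument of Zhu et al., with (4) removing their logarithm.

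The other protocols need a conversion from tails of the noisy regret to clean risk.

**Lemma 3.** *On $\Pi'(\epsilon,\alpha,C_\alpha)$, let a learner have noisy regret $D$. For $\delta\in(0,1)$ and $\tau>0$,*
$$\mathcal E\le\epsilon+\delta+\mathbb P(D\ge\tau)+C\int_0^\tau\Gamma\big(\mathbb P(D>t)\big)\,dt,\qquad\Gamma(p)=\int_\delta^{\delta+p}u^{-1/\alpha}du .$$

*Proof.* After enlarging the probability space, write $\mathcal M(X)=Q(U)$, where $Q$ is its quantile function and $U$ is uniform on $(0,1)$. The margin condition gives $Q(u)\ge((u-\epsilon)/C_\alpha)^{1/\alpha}$ for $u>\epsilon$.

Bound the clean regret by $1$ when $U\le\epsilon+\delta$ or $D\ge\tau$. Otherwise (1) bounds it by
$$C(U-\epsilon)^{-1/\alpha}\int_0^\tau\mathbb 1\{D>t\}\,dt.$$
The function $(U-\epsilon)^{-1/\alpha}$ is decreasing in $U$. Its integral over any subset of $\{U>\epsilon+\delta\}$ of probability at most $p$ is therefore at most $\Gamma(p)$. ∎

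If $a>1$ and $a\ge\alpha$, then $u^{-1/\alpha}\le\delta^{1/a-1/\alpha}u^{-1/a}$ for $u\ge\delta$. Hence
$$\Gamma(p)\le\tfrac a{a-1}\,\delta^{1/a-1/\alpha}p^{1-1/a}. \tag{9}$$

Each construction below has $\mathcal E\le\epsilon+C\delta$. The theorem follows by taking the smallest admissible $\delta$ whose label cost is at most $n$. When $s$ and $\beta$ are specified, $r$ is the least integer satisfying (2).

**Balanced designs, $\alpha<1$.** Let $\delta=4^{-J}$ with $J\ge1$ an integer. Use one group of $V/\delta$ instances and one test, with $w=1$, $\beta=\delta$ and $s=\delta^{1/\alpha}$. Lemma 1 gives $\mathbb P(D\ge2s)\le C\delta$. Since $\Gamma\le C\delta^{1-1/\alpha}$, Lemma 3 with $\tau=2s$ gives the claim. The cost is at most $CV\delta^{-1-2/\alpha}\log(1/\delta)$.

At $\alpha=1$, take $s=\delta/\log(2/\delta)$ instead. This adds only logarithmic factors to the cost.

**Balanced designs, $\alpha>1$.** Let $\delta=4^{-J}$. Use one group of $m=V/\delta$ instances with $r=\lceil\delta^{-1-1/\alpha}\rceil$. Include the pooled term and tests $j=1,\dots,J$ with
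$$\beta_j=16^{-j},\qquad w_j=2^{j-J},\qquad s_j=\sqrt{2\log(2K\cdot16^j)/r}\le C\sqrt{j/r}.$$
Since $w_j\sqrt{\beta_jm/V}=2^{-j}$, Lemma 1 applies. Using $2s_1\ge r^{-1/2}$, it gives
$$\mathbb P(D\ge2s_j)\le C2^{-j-J},\qquad\frac1{2s_1}\int_0^{2s_1}\mathbb P(D>t)\,dt\le C2^{-J}.$$

Apply Lemma 3 with $\tau=2s_J$, so that $\mathbb P(D\ge\tau)\le C\delta$. Use (9) with $a=\alpha$, and Jensen's inequality on $[0,2s_1]$. The integral in Lemma 3 is then at most
$$C\sum_{j\ge1}\sqrt{j/r}\;2^{-(j+J)(1-1/\alpha)}\le Cr^{-1/2}\delta^{(1-1/\alpha)/2}\le C\delta .$$
The cost is at most $CV\delta^{-2-1/\alpha}$.

**Fixed designs.** Let $\delta=2^{-J}$. For $j=1,\dots,J$, use a group of $2^jV$ instances with one test of weight $1$, level $4^{-j}$ and threshold $s_j$. We will choose $s_1\le\dots\le s_J\le1$. Lemma 1 gives
$$\mathbb P(D\ge2s_j)\le C2^{-j}. \tag{10}$$
Put $a=\max(\alpha,3/2)$. Lemma 3 with $\tau=2s_J$ and inequality (9) yield the first bound below, and (2) yields the second:
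$$\mathcal E\le\epsilon+C\delta+C\delta^{1/a-1/\alpha}\sum_js_j2^{-j(1-1/a)},\qquad\text{cost}\le CV\sum_j\frac{j\,2^j}{s_j^2}. \tag{11}$$

For $\alpha\ne2$, let $\gamma$ be the midpoint of $1/2$ and $1-1/a$.

- If $\alpha>2$, then $1/2<\gamma<1-1/a$. Take $s_j=\delta2^{\gamma j}$. Both sums are of the order of their first terms. So $\mathcal E\le\epsilon+C\delta$ at cost $CV\delta^{-2}$.
- If $\alpha<2$, then $1-1/a<\gamma<1/2$. Take $s_j=\delta^{1/\alpha}2^{\gamma(j-J)}$. Both sums are of the order of their last terms. So $\mathcal E\le\epsilon+C\delta$ at cost $CVJ\delta^{-1-2/\alpha}$.

At $\alpha=2$, the choice $s_j=\delta2^{j/2}/J$ gives the same accuracy at cost $CVJ^4\delta^{-2}$.

**Active learning.** For $\alpha\ge2$, use the fixed design. For $\alpha<2$, keep the same $s_j$. It suffices to obtain (10) at expected cost $CV\sum_j2^j/s_j^2$, which removes the factor $j$ from (11).

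Build classifiers $f_1,\dots,f_{K+1}$ in turn. Each is the output of a complete veto rule on fresh data. The rule for $f_l$ has two tests for each $j$, on separate groups, both of weight $1$ and level $4^{-j}$.

The first test uses $j^2V$ instances and threshold $s_j/2$. It costs at most $CVj^3/s_j^2\le CV2^j/s_j^2$.

The second test, omitted when $l=1$, uses $2^jV$ instances and threshold $s_j$. It screens each instance first. Put
$$G_l(x)=\max_{l'<l}\widetilde\Delta(x,f_{l'}(x)).$$
In rounds $i=1,\dots,j$, request $\lceil8\log(2K\cdot4^i)/s_j^2\rceil$ fresh labels and compute the empirical version of $G_l(x)$. Drop the instance as soon as this estimate is below $3s_j/2$. Only survivors receive the fresh labels used by the test. By (7), the estimate in round $i$ is off by $s_j/2$ or more with probability at most $4^{-i}$. In particular, an instance with $G_l(x)\ge2s_j$ survives with probability at least $2/3$.

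The weight condition holds because $\sum_j(j2^{-j}+2^{-j/2})<5$. Applying (6) conditionally on the earlier classifiers gives
$$\mathbb P\big(\widetilde\Delta(X,f_l(X))\ge s_j\big)\le\frac C{j^2},\qquad\mathbb P\big(\widetilde\Delta(X,f_l(X))\ge2s_j,\ G_l(X)\ge2s_j\big)\le C2^{-j}. \tag{12}$$
Predict a class shared by two of $f_1,\dots,f_{K+1}$. If its noisy regret is at least $2s_j$, the second event in (12) occurs for some $l$. This proves (10).

It remains to bound the cost of a screened instance. If $G_l(x)<s_j$, the instance passes round $i$ with probability at most $4^{-i}$, so its expected cost is at most $C/s_j^2$. Otherwise it costs at most $Cj^2/s_j^2$. By the first bound in (12), the latter case has probability at most $C/j^2$. The expected cost per instance is therefore at most $C/s_j^2$, as required. ∎

### A.4 Proof of Theorem 3

(a) The thresholds increase with $j$ and satisfy $s_j^2\le CjJ2^jv$. The definition of $J$ gives $2^{-J}\le CJv$ and $J\le CL$. Lemma 1 gives (10). With $s_0=0$ and $D\le1$,
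$$\mathbb ED^2\le\sum_{j=1}^J4s_j^2\,\mathbb P(D\ge2s_{j-1})+\mathbb P(D\ge2s_J)\le CvL^3 .$$
For the oracle inequality, bound the clean regret by $1$ outside $\mathcal A_\kappa$. On $\mathcal A_\kappa$, use (1) and the Cauchy–Schwarz inequality.

(b) Taking $p=1$ shows that $\omega\ge\sqrt v$. For $u>\omega$, the definition of $\omega$ forces $Q_F(u)^{-2}\le\omega^2/(vu)$. Write $\mathcal M(X)=Q(U)$ as in Lemma 3. On $\Pi_F$ we have $Q\ge Q_F$. By (1), Cauchy–Schwarz and part (a),
$$\mathcal E\le\omega+\Big(\mathbb ED^2\int_\omega^1Q_F(u)^{-2}du\Big)^{1/2}\le\omega+C\omega\sqrt{L^3\log(1/\omega)}\le C\omega L^2 .$$

For the lower bound, take any $p\in[v,1]$. Use the construction of Appendix A.1 with
$$\epsilon=0,\qquad t=\tfrac1{16}\sqrt{v/p},\qquad g=\min\{1,\ t/Q_F(p)\}.$$
The RSS is at least $Q_F(p)$ everywhere and is finite only on mass at most $p$, so the problem lies in $\Pi_F$. Lemma 2(iii) gives worst-case excess risk at least
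$$\frac{pg}8\ge\frac1{128}\min\Big\{p,\ \frac{\sqrt{vp}}{Q_F(p)}\Big\}.$$
Values $p<v$ do not affect the supremum defining $\omega$, because $\omega\ge\sqrt v>v$. Taking the supremum over $p\in[v,1]$ completes the proof. ∎
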